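\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{result}{Result}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\SM}{\mathit{SMSPE}}
\newcommand{\Yt}{\widetilde Y}

\begin{document}

\title{G-optimal grid designs for kriging models with totally positive covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize G-optimal grid designs for simple kriging when the covariance is separable with totally positive factors. The class treated contains the Gaussian covariance and all Mat\'ern covariances of half-integer smoothness, whereas earlier exact results require Markov factors such as the exponential. In every dimension and for every grid size, exactly one grid minimizes the supremum of the mean squared prediction error ($\SM$). It is the only grid whose largest prediction error is the same in all cells. For any other grid, the optimal value lies strictly between the smallest and the largest cell error. A deterministic algorithm is shown to converge to the optimal grid from every starting design. Among stationary totally positive covariances, equal spacing of four or more points is optimal only for the exponential. For the Gaussian covariance, the equispaced grid with $n$ points per axis has efficiency $(e/4)^{2n+O(\sqrt n)}$, in both simple and ordinary kriging. We also bound the efficiency of the new grids in ordinary and universal kriging.
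\end{abstract}

\section{Introduction}

Monitoring networks and computer experiments are often laid out on a grid, and the response between the grid points is predicted by kriging. When a large error is unacceptable anywhere in the region, it is natural to choose the grid that minimizes the supremum of the mean squared prediction error ($\SM$). Such a grid is called \emph{G-optimal}. Smooth responses are usually modelled by Mat\'ern or Gaussian covariances, so these are the cases in which the optimal grid is most needed.

In this article the process lives on $[0,1]^d$ and has covariance $\sigma^2\prod_{k=1}^d R_k(x_k,x_k')$. Each factor $R_k$ is a totally positive correlation kernel satisfying a nondegeneracy condition. The condition holds automatically for stationary factors given by a continuous, integrable, totally positive function. Examples are the exponential, Gaussian and hyperbolic secant correlations, and the Mat\'ern correlations of smoothness $3/2,5/2,\dots$.

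Exact optimal designs for prediction have mainly been found for Ornstein--Uhlenbeck processes. \citet{BSS} treated grids under the integrated error criterion, and \citet{DMK20} treated G-optimality with one input. Our starting point is Theorem~4.1 of \citet{DMK}. It states that, for two exponential factors, the equispaced grid is G-optimal for simple and ordinary kriging among grids of a given size that contain the corners of the square. Those authors remarked that no exact optimal design was available for any other covariance. The closest later work is that of \citet{DS}. They showed that a standardized maximin criterion, equivalent to the simple kriging $\SM$ when the variance is constant, factorizes over the axes. They solved the marginal problem, with free end points, for kernels of the form $u(\min(x,y))\,v(\max(x,y))$.

All of these solutions use the Markov property, under which the simple kriging variance between two neighbouring design points depends on those two points only. For a differentiable process it depends on the whole design. In that situation G-optimality is understood in the limit of weak correlation \citep{JMY}, but we know of no uniqueness theorem or characterization at a fixed covariance and sample size.

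Our main theorem is an analogue for the kriging variance of the Bernstein--Erd\H{o}s conjectures on the Lebesgue function of polynomial interpolation, proved by \citet{Kil} and \citet{dBP}. We borrow from de Boor and Pinkus the plan of showing that differences of interval maxima define a homeomorphism; see also \citet{Shi}. \citet{FNR} proved results of the same type for sums of translates, and the comparison of two neighbouring nodes used below is in the spirit of their perturbation argument. The kriging variance is neither a Lebesgue function nor, in general, the exponential of a sum of translates. The new step is to deduce from total positivity that its derivatives with respect to the design points obey a maximum principle (Results~\ref{res:deriv} and~\ref{res:max}).

The main contributions are: i) uniqueness and an exact characterization of the G-optimal grid for simple kriging, without the Markov property; ii) a proof that optimality of equal spacing singles out the exponential covariance within the stationary totally positive class; and iii) a globally convergent algorithm for the optimal grid. For an unknown mean we obtain efficiency bounds, not exact optima.

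Section~\ref{sec:model} describes the model and Section~\ref{sec:design} the design criterion. The optimal designs are characterized in Section~\ref{sec:prosp} and computed in Section~\ref{sec:alg}. Section~\ref{sec:ill} compares them with equispaced grids for the Gaussian covariance, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendices.

\section{Linear model and preliminaries}\label{sec:model}

Let
\[
Z(\mathbf x)=\mu(\mathbf x)+\epsilon(\mathbf x),\qquad
\operatorname{Cov}(\epsilon(\mathbf x),\epsilon(\mathbf x'))=\sigma^2\prod_{k=1}^d R_k(x_k,x_k'),
\qquad \mathbf x,\mathbf x'\in[0,1]^d,
\]
where $\epsilon$ has mean zero and each $R_k$ is a continuous correlation kernel. The process is observed without error on a grid $\xi=S_1\times\dots\times S_d$ with $|S_k|=n_k$. The mean $\mu$ is known in simple kriging, an unknown constant in ordinary kriging, and an unknown element of a finite-dimensional space $\mathcal F$ in universal kriging.

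When working on one axis we drop the index $k$. Let $Y$ be a centred process on $[0,1]$ with covariance $R$. For a finite set $S$, write
\[
\Yt_S(z)=Y(z)-\sum_{s\in S}\lambda_s(z)Y(s)
\]
for the residual after orthogonal projection onto the span of $\{Y(s):s\in S\}$. The $\lambda_s(z)$ are the simple kriging weights. Put
\[
C_S(z,w)=E[\Yt_S(z)\Yt_S(w)],\qquad V_S(z)=C_S(z,z),\qquad
r_S(z,w)=\frac{C_S(z,w)}{\sqrt{V_S(z)V_S(w)}},
\]
the last for $z,w\notin S$. The covariance matrix of a grid is a Kronecker product. As in \citet{DMK}, the kriging variances are therefore
\begin{align}
\sigma^2_{sk}(\mathbf x)&=\sigma^2\Big(1-\prod_k\big(1-V_{S_k}(x_k)\big)\Big),\label{eq:sk}\\
\sigma^2_{ok}(\mathbf x)&=\sigma^2_{sk}(\mathbf x)+\sigma^2\,\frac{\big(1-\prod_k\Lambda_k(x_k)\big)^2}{\prod_k\Omega_k}.\label{eq:ok}
\end{align}
Here $V_{S_k}$ is computed from $R_k$, $\Lambda_k$ is the sum of the weights on axis $k$, and $\Omega_k$ is the sum of the entries of the inverse correlation matrix of $S_k$.

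For $U=\{u_1<\dots<u_m\}$ and $W=\{w_1<\dots<w_m\}$, let $R[U;W]=\det\big(R(u_a,w_b)\big)_{a,b=1}^m$.

\begin{definition}\label{def:reg}
A correlation kernel $R$ on $[0,1]$ is \emph{regular} if:
\begin{itemize}
\item[(R1)] it is totally positive, that is, $R[U;W]\ge0$ for all $m\ge1$ and all $U,W$;
\item[(R2)] $R[U;W]>0$ whenever $u_a\le w_{a+1}$ and $w_a\le u_{a+1}$ for all $a<m$;
\item[(R3)] $Y$ is continuously differentiable in mean square, and for $0<x<1$ the derivative $Y'(x)$ is not a linear combination of finitely many values of $Y$.
\end{itemize}
The kernel is \emph{admissible} if it is regular or equals $e^{-\alpha|x-y|}$ for some $\alpha>0$.
\end{definition}

An admissible kernel is strictly positive, and its correlation matrices at distinct points are nonsingular. It need not be stationary: regularity survives any $C^1$ change of variable with positive derivative. For stationary kernels, total positivity is all that has to be checked.

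\begin{lemma}\label{lem:pf}
Let $\rho$ be a continuous integrable correlation function such that $\rho(x-y)$ is totally positive on the real line. Equivalently, let $\rho$ have spectral density proportional to
\begin{equation}\label{eq:spec}
\frac{e^{-\gamma\omega^2}}{\prod_{l\ge1}(1+a_l^2\omega^2)},\qquad
\gamma\ge0,\quad a_l\ge0,\quad 0<\gamma+\sum_l a_l^2<\infty .
\end{equation}
Then $R(x,y)=\rho(x-y)$ is admissible.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

Taking all $a_l=0$ gives the Gaussian correlation. Taking $\gamma=0$ and exactly $q$ nonzero $a_l$, all equal, gives the Mat\'ern correlation of smoothness $q-1/2$.

\section{Optimal design}\label{sec:design}

The criterion for simple kriging is
\[
\SM_{sk}(\xi)=\max_{\mathbf x\in[0,1]^d}\sigma^2_{sk}(\mathbf x),
\]
and $\SM_{ok}$ and $\SM_{uk}$ are defined in the same way for ordinary and universal kriging.

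We allow two types of axis. On an \emph{anchored} axis the $n$ design points include $0$ and $1$, as in \citet{DMK}, and $p=n-2$ points are to be chosen. On a \emph{free} axis all $p=n\ge1$ points are chosen in $(0,1)$. In both cases the design on the axis is an element of
\[
\Delta=\{T=(t_1,\dots,t_p):0<t_1<\dots<t_p<1\}.
\]
We write $V_T$ for $V_S$, where $S$ is the full set of design points on the axis. With $t_0=0$ and $t_{p+1}=1$, define
\[
I_i(T)=[t_i,t_{i+1}],\qquad M_i(T)=\max_{z\in I_i(T)}V_T(z),\qquad i=0,\dots,p.
\]

The size and the type of each axis are fixed, and a grid is identified with $(T_1,\dots,T_d)$. Its \emph{cell} with index $\mathbf i=(i_1,\dots,i_d)$ is the box $\prod_k I_{i_k}(T_k)$. The \emph{cell error} $\mathcal E_{\mathbf i}(\xi)$ is the maximum of $\sigma^2_{sk}$ over this box, so that $\SM_{sk}(\xi)=\max_{\mathbf i}\mathcal E_{\mathbf i}(\xi)$. The next lemma is the cellwise form of the factorization used by \citet{DMK} and \citet{DS}.

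\begin{lemma}\label{lem:cell}
If every factor is admissible, then $0<M_i(T_k)<1$ for all $i$ and $k$, and
\[
\mathcal E_{\mathbf i}(\xi)=\sigma^2\Big(1-\prod_{k=1}^d\big(1-M_{i_k}(T_k)\big)\Big).
\]
In particular, $\mathcal E_{\mathbf i}(\xi)$ is strictly increasing in each $M_{i_k}(T_k)$.
\end{lemma}
\begin{proof}
For $z\notin S$ and $s\in S$ we have $0<V_S(z)\le1-R(z,s)^2<1$. Now maximize \eqref{eq:sk} one coordinate at a time.
\end{proof}

\section{Prospective designs}\label{sec:prosp}

We consider the choice of a grid before any observation is taken. The following is the main result.

\begin{theorem}\label{thm:main}
Consider simple kriging on $[0,1]^d$ with admissible factors $R_1,\dots,R_d$. Fix the size and the type of each axis.
\begin{itemize}
\item[(i)] There is exactly one G-optimal grid $\xi^*$. A grid equals $\xi^*$ if and only if all its cell errors are equal.
\item[(ii)] For any two distinct grids $\xi$ and $\xi'$ there is an index $\mathbf i$ with $\mathcal E_{\mathbf i}(\xi)<\mathcal E_{\mathbf i}(\xi')$. In particular, every $\xi\ne\xi^*$ satisfies
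\begin{equation}\label{eq:sandwich}
\min_{\mathbf i}\mathcal E_{\mathbf i}(\xi)<\SM_{sk}(\xi^*)<\max_{\mathbf i}\mathcal E_{\mathbf i}(\xi).
\end{equation}
\item[(iii)] The criterion $\SM_{sk}$ has no local minimizer other than $\xi^*$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C}, which uses the properties established in Appendix~\ref{app:B}.
\end{proof}

\begin{remark}\label{rem:free}
Nothing is lost by excluding $0$ and $1$ on a free axis. If all axes are free, then $\xi^*$ is the unique minimizer of $\SM_{sk}$ among all $n_1\times\dots\times n_d$ grids in the closed cube. This is also proved in Appendix~\ref{app:C}.
\end{remark}

For an exponential factor on an anchored axis, equal interval maxima mean equal spacing. Theorem~\ref{thm:main} therefore contains the simple kriging theorem of \citet{DMK}. The next theorem shows that their conclusion holds for no other covariance in the stationary class, apart from very small grids.

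\begin{theorem}\label{thm:equi}
Let every factor be as in Lemma~\ref{lem:pf}, and let every axis be anchored. The equispaced grid is G-optimal for simple kriging if and only if, for each $k$, either $R_k$ is exponential or $n_k\le3$. On an equispaced axis with $n$ points and a non-exponential factor,
\[
M_{i-1}>M_i\qquad\text{for }1\le i\le n/2-1 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:D}.
\end{proof}

The grid $\xi^*$ can also be used when the mean is unknown. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K=\prod_kR_k$ on the cube. Let $P_\xi$ be the orthogonal projection onto the span of $\{K(\cdot,\mathbf s):\mathbf s\in\xi\}$. For a trend space $\mathcal F\subset\mathcal H$, put
\[
\eta(\xi)=\min\{\|P_\xi f\|^2_{\mathcal H}:f\in\mathcal F,\ \|f\|_{\mathcal H}=1\}.
\]
If $\eta(\xi)=0$, the trend is not identifiable and we set $\SM_{uk}(\xi)=\infty$.

\begin{theorem}\label{thm:uk}
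Let the factors be admissible and let $\mathcal F\subset\mathcal H$. Then $\eta(\xi^*)\to1$ as $\min_kn_k\to\infty$. Whenever $\eta(\xi^*)>0$, every grid $\xi$ of the same size and type satisfies
\[
\SM_{uk}(\xi)\ge\eta(\xi^*)\,\SM_{uk}(\xi^*).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:D}.
\end{proof}

For half-integer Mat\'ern factors, $\mathcal H$ is a tensor product of Sobolev spaces and contains all polynomials. The same grids $\xi^*$ are then asymptotically G-optimal for ordinary kriging and for every polynomial trend.

\section{Computing the optimal design}\label{sec:alg}

By Theorem~\ref{thm:main} and Lemma~\ref{lem:cell}, it is enough to solve $M_0=\dots=M_p$ on each axis. Algorithm~\ref{alg:bal} does so by balancing two adjacent intervals at a time.

\begin{algorithm}[ht]
\caption{Balancing the design on one axis}\label{alg:bal}
\begin{algorithmic}[1]
\STATE Start from any $T\in\Delta$.
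\LOOP
\FOR{$j=1,\dots,p$}
\STATE Keeping the other points fixed, move $t_j$ to the position in $(t_{j-1},t_{j+1})$ at which $M_{j-1}=M_j$.
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For an admissible kernel, the ratio $M_{j-1}/M_j$ increases strictly from $0$ to $\infty$ as $t_j$ crosses $(t_{j-1},t_{j+1})$, so each step of Algorithm~\ref{alg:bal} has a unique solution. From every starting design, the iterates converge to the corresponding axis of $\xi^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:E}.
\end{proof}

Each step can be carried out by bisection. Inequality \eqref{eq:sandwich} supplies a stopping rule: the ratio of the smallest to the largest cell error is a lower bound for $\SM_{sk}(\xi^*)/\SM_{sk}(\xi)$.

\section{Illustration}\label{sec:ill}

We now measure the loss caused by equal spacing when the covariance is Gaussian. As in \citet{DMK}, the efficiency of $\xi$ relative to $\xi'$ is $\mathit{eff}(\xi:\xi')=\SM(\xi')/\SM(\xi)$.

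\begin{theorem}\label{thm:gauss}
Let $R_k(x,y)=e^{-\theta_k(x-y)^2}$ with $\theta_k>0$, and let each axis be anchored with $n$ points. Let $\xi_{eq}$ be the equispaced grid and $\xi^*$ the grid of Theorem~\ref{thm:main}. For both simple and ordinary kriging,
\[
\mathit{eff}(\xi_{eq}:\xi^*)=(e/4)^{2n+O(\sqrt n)}\qquad(n\to\infty),
\]
where the implied constant depends only on $d$ and $\theta_1,\dots,\theta_d$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:F}.
\end{proof}

Since $(4/e)^2\approx2.17$, the advantage of $\xi^*$ over the equispaced grid grows faster than $2^n$, for any fixed range parameters. The proof compares the kriging variance with the node polynomial. This link between Gaussian kernels and polynomial interpolation is known; see \citet{PD} and \citet{Yar}.

\section{Concluding remarks}\label{sec:concl}

For the exponential covariance, equal spacing and equal cell errors are the same condition. It is the second that extends to smooth totally positive covariances. The results obtained are:
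\begin{itemize}
\item a unique G-optimal grid for simple kriging, characterized by equal cell errors, in any dimension and with anchored or free axes;
\item two-sided bounds on the optimal value from any trial grid, and a convergent algorithm;
\item a classification of the stationary totally positive models for which equal spacing is optimal, with the exponential rate of the loss in the Gaussian case;
\item an efficiency bound for ordinary and universal kriging.
\end{itemize}

Optimality here is among grids, for a given covariance. We have not found exact optima for ordinary or universal kriging with non-exponential factors, nor for a pseudo-Bayesian criterion. Mat\'ern correlations whose smoothness is not a half-integer are not of the form \eqref{eq:spec} and would need a different argument.

\appendix

\section{Appendix}\label{app:A}

We use three published results. The first two are stated for even functions only.

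\medskip\noindent\textbf{A.1} \citep{Sch}. Let $\rho$ be even, continuous, integrable and not identically zero. The kernel $\rho(x-y)$ is totally positive on the real line if and only if the Fourier transform of $\rho$ is a positive multiple of a function \eqref{eq:spec}.

\medskip\noindent\textbf{A.2} \citep{SW}. For such a $\rho$, consider $\det(\rho(u_a-w_b))$ with $u_1<\dots<u_m$ and $w_1<\dots<w_m$. If $\gamma>0$ or infinitely many $a_l$ are nonzero, the determinant is always positive. If $\gamma=0$ and exactly $q$ of the $a_l$ are nonzero, it is positive if and only if $u_a<w_{a+q}$ and $w_a<u_{a+q}$ for all $a\le m-q$.

\medskip\noindent\textbf{A.3} (\citealp{FGJ}; see also \citealp{Ska}). If all minors of a $4\times4$ matrix are nonnegative, its principal $2\times2$ minors $D_{ab}$ satisfy $D_{14}D_{23}\le D_{13}D_{24}$. This is needed only for Theorem~\ref{thm:alg}.

\begin{proof}[Proof of Lemma~\ref{lem:pf}]
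The equivalence in the statement and (R1) are A.1. If $\gamma=0$ and $q=1$, then $\rho$ is exponential. Suppose this is not so. Then (R2) follows from A.2, because $u_a\le w_{a+1}$ implies $u_a<w_{a+q}$ for $q\ge2$, and likewise with $U$ and $W$ exchanged.

The spectral density is positive and $O(\omega^{-4})$, so $Y$ is continuously differentiable in mean square. A relation $Y'(x)=\sum_jc_jY(x_j)$ would give $i\omega e^{i\omega x}=\sum_jc_je^{i\omega x_j}$ for almost all $\omega$. This is impossible, since only the right side is bounded. Hence (R3) holds.
\end{proof}

\section{Appendix}\label{app:B}

Here we study how the kriging variance depends on the design points. Throughout this appendix $R$ is regular. Put $\chi_S(z)=(-1)^{\#\{s\in S:\,s<z\}}$. Projecting onto one further observation gives
\begin{equation}\label{eq:update}
V_{S\cup\{t\}}(z)=V_S(z)\big(1-r_S(z,t)^2\big),\qquad z,t\notin S.
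\end{equation}
The first result is the classical fact that total positivity passes to Schur complements, in the form that we need.

\begin{result}\label{res:schur}
Let $S$ be finite. For $z,w\notin S$, the number $C_S(z,w)$ is nonzero and has sign $\chi_S(z)\chi_S(w)$. The kernels $|C_S|$ and $|r_S|$ are totally positive on $[0,1]\setminus S$. If $x,y,z\notin S$ and $y$ lies strictly between $x$ and $z$, then
\begin{equation}\label{eq:decay}
0<|r_S(x,z)|<|r_S(x,y)|<1 .
\end{equation}
\end{result}

\begin{proof}
Let $U$ and $W$ be sets of equal size, both disjoint from $S$. Apply the Schur determinant formula to the matrix of $R$ with rows $(U,S)$ and columns $(W,S)$. Sorting the rows takes $\sum_a\#\{s\in S:s<u_a\}$ transpositions, and similarly for the columns. Thus
\begin{equation}\label{eq:schur}
\det\big(\chi_S(u_a)\chi_S(w_b)C_S(u_a,w_b)\big)=\frac{R[S\cup U;S\cup W]}{R[S;S]}\ge0 .
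\end{equation}
Write $S=\{s_1<\dots<s_n\}$, with $s_0=-\infty$ and $s_{n+1}=\infty$. The $a$th smallest elements of $S\cup\{z\}$ and of $S\cup\{w\}$ both lie in $[s_{a-1},s_a]$. So (R2) applies, and \eqref{eq:schur} is strictly positive for $U=\{z\}$, $W=\{w\}$. This gives the sign of $C_S$. Now \eqref{eq:schur} says that $|C_S|$ is totally positive, and hence so is $|r_S|$.

For \eqref{eq:decay}, the minor of $|r_S|$ with rows $\{x,y\}$ and columns $\{y,z\}$ gives
\[
|r_S(x,z)|\le|r_S(x,y)|\,|r_S(y,z)|.
\]
Correlation matrices at distinct points are nonsingular, so $|r_S|<1$ off the diagonal.
\end{proof}

By (R3), $V_S(z)$ is continuously differentiable in $z$ and the points of $S$ jointly, as long as the points of $S$ are distinct. Let $\partial_sV_S(z)$ denote the derivative with respect to the position of $s\in S$.

\begin{result}\label{res:deriv}
\emph{(a)} If $s\in S\cap(0,1)$ and $z\notin S$, then $\partial_sV_S(z)$ is nonzero and has the sign of $s-z$.

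\emph{(b)} If $s<s'$ are consecutive points of $S$, and $z,z'\notin S$ satisfy $z<s<s'<z'$, then
\begin{equation}\label{eq:cross}
|\partial_sV_S(z)|\,|\partial_{s'}V_S(z')|>|\partial_{s'}V_S(z)|\,|\partial_sV_S(z')| .
\end{equation}
\end{result}

\begin{proof}
Differentiate $V_S(z)=E[\Yt_S(z)^2]$. The terms containing derivatives of the weights vanish, because $\Yt_S(z)$ is orthogonal to the observations. This leaves
\begin{equation}\label{eq:deriv}
\partial_sV_S(z)=-2\lambda_s(z)g_s(z),\qquad
g_s(z)=E[\Yt_S(z)Y'(s)]=\lim_{y\to s}\frac{C_S(z,y)}{y-s}.
\end{equation}

(a) Let $B=S\setminus\{s\}$. Then $\lambda_s(z)=C_B(z,s)/C_B(s,s)$. By Result~\ref{res:schur}, this is nonzero and has sign $\chi_B(z)\chi_B(s)$.

As $y\to s$, the quotient $\Yt_S(y)/(y-s)$ converges in mean square to the residual of $Y'(s)$. By (R3), this residual has standard deviation $\tau>0$. Choose $y_0\notin S$ so that $s$ lies strictly between $z$ and $y_0$. By \eqref{eq:decay},
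\[
|g_s(z)|=\tau\sqrt{V_S(z)}\,\lim_{y\to s}|r_S(z,y)|\ge\tau\sqrt{V_S(z)}\,|r_S(z,y_0)|>0 .
\]
For $y$ slightly larger than $s$ we have
\[
\chi_S(z)\chi_S(y)=\operatorname{sign}(z-s)\,\chi_B(z)\chi_B(s),
\]
and this is therefore the sign of $g_s(z)$. So $\lambda_s(z)g_s(z)$ has the sign of $z-s$, which proves (a).

(b) We treat the two factors in \eqref{eq:deriv} separately. Take the minor of $|C_S|$ with rows $\{z,z'\}$ and columns $\{s+\delta,s'+\delta\}$, divide by $\delta^2$, and let $\delta\downarrow0$. This gives
\begin{equation}\label{eq:g}
|g_s(z)g_{s'}(z')|\ge|g_{s'}(z)g_s(z')|>0 .
\end{equation}

Next let $A=S\setminus\{s,s'\}$ and $\chi=\chi_A(z)\chi_A(z')\chi_A(s)\chi_A(s')$. The weights $\lambda_s(x)$ and $\lambda_{s'}(x)$ are the coefficients of the projection of $\Yt_A(x)$ onto $\Yt_A(s)$ and $\Yt_A(s')$. Hence, by \eqref{eq:schur},
\begin{align*}
\lambda_s(z)\lambda_{s'}(z')-\lambda_{s'}(z)\lambda_s(z')
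&=\frac{C_A(z,s)C_A(z',s')-C_A(z,s')C_A(z',s)}{C_A(s,s)C_A(s',s')-C_A(s,s')^2}\\
&=\chi\,\frac{R[A\cup\{z,z'\};S]}{R[S;S]} .
\end{align*}
Suppose $s=s_j$. The $a$th smallest element of $A\cup\{z,z'\}$ lies in $[s_{a-1},s_a]$ for $a\le j$, and in $[s_a,s_{a+1}]$ for $a>j$. By (R2), the last ratio is strictly positive.

From the signs found in (a), $\lambda_s(z)\lambda_{s'}(z')$ has sign $\chi$. At both $z$ and $z'$ the weights of $s$ and $s'$ have opposite signs, so $\lambda_{s'}(z)\lambda_s(z')$ also has sign $\chi$. Therefore
\[
|\lambda_s(z)\lambda_{s'}(z')|>|\lambda_{s'}(z)\lambda_s(z')| .
\]
Multiplying by \eqref{eq:g} proves \eqref{eq:cross}.
\end{proof}

\begin{result}[Maximum principle]\label{res:max}
Let $T\in\Delta$. For $i=0,\dots,p$, let $z_i\in I_i(T)$ be any point that is not a design point. For every nonzero $v\in\mathbb R^p$ there is an $i$ such that
\[
\sum_{j=1}^pv_j\,\frac{\partial V_T(z_i)}{\partial t_j}>0 .
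\]
\end{result}

\begin{proof}
Put $a_{ij}=|\partial V_T(z_i)/\partial t_j|$. By Result~\ref{res:deriv}(a), $a_{ij}>0$, and the derivative equals $a_{ij}$ for $j>i$ and $-a_{ij}$ for $j\le i$. By Result~\ref{res:deriv}(b), we can choose $c_1,\dots,c_p>0$ successively so that
\[
\max_{i<j}\frac{a_{i,j+1}}{a_{ij}}<\frac{c_j}{c_{j+1}}<\min_{i>j}\frac{a_{i,j+1}}{a_{ij}},\qquad j=1,\dots,p-1 .
\]
Set $b_{ij}=c_ja_{ij}$ and $b_{i0}=b_{i,p+1}=0$. The choice of the $c_j$ makes all the numbers
\[
\beta_{il}=\begin{cases}b_{il}-b_{i,l+1},&i<l\le p,\\ b_{i,l+1}-b_{il},&0\le l<i,\end{cases}
\]
strictly positive. Also $b_{ij}=\sum_{l\ge j}\beta_{il}$ for $j>i$, and $b_{ij}=\sum_{l<j}\beta_{il}$ for $j\le i$.

Define $y_0=0$ and $y_j=y_{j-1}-v_j/c_j$. Exchanging the order of summation gives
\[
\sum_jv_j\frac{\partial V_T(z_i)}{\partial t_j}
=\sum_{j>i}b_{ij}(y_{j-1}-y_j)+\sum_{j\le i}b_{ij}(y_j-y_{j-1})
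=\sum_{l\ne i}\beta_{il}(y_i-y_l).
\]
Since $v\neq0$, the $y_l$ are not all equal. The right side is therefore positive at any $i$ for which $y_i$ is largest.
\end{proof}

\section{Appendix}\label{app:C}

We first work on one axis, with an admissible kernel and $p\ge1$. (If $p=0$, there is only one design.) The functions $M_i$ are positive and continuous on $\Delta$. We do not assume that they are differentiable, or that the maxima are attained at unique points.

Let $\psi(\delta)=\max\{1-R(x,y)^2:|x-y|\le\delta\}$. This is nondecreasing and tends to $0$ with $\delta$. Every $I_i(T)$ has a design point as an end point, so
\begin{equation}\label{eq:upper}
M_i(T)\le\psi(t_{i+1}-t_i).
\end{equation}
Consequently, $\{T\in\Delta:\min_iM_i(T)\ge c\}$ is compact for every $c>0$.

For a lower bound, fix $n+1$ distinct points $x_0,\dots,x_n$, and let $c_0>0$ be the least eigenvalue of their correlation matrix. For any $n$-point design $S$ there is a unit vector $(w_l)$ such that $\sum_lw_lY(x_l)$ is orthogonal to all $n$ observations. This variable equals $\sum_lw_l\Yt_S(x_l)$. Its variance is at least $c_0$ and, by the Cauchy--Schwarz inequality, at most $\sum_lV_S(x_l)$. Hence
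\begin{equation}\label{eq:lower}
\max_iM_i(T)\ge c_0/(n+1)\qquad\text{for all }T\in\Delta .
\end{equation}

For the exponential kernel, let $\ell$ be the length of $I_i$. By the Markov property,
\begin{equation}\label{eq:exp}
M_i=\begin{cases}\tanh(\alpha\ell/2)&\text{if both ends of $I_i$ are design points,}\\
1-e^{-2\alpha\ell}&\text{if only one is;}\end{cases}
\end{equation}
see \citet[Result~B.1]{DMK} for the first case.

\begin{result}\label{res:local}
Every $T\in\Delta$ has a neighbourhood in which any two distinct designs $T'$ and $T''$ satisfy $M_i(T'')>M_i(T')$ for some $i$.
\end{result}

\begin{proof}
For the exponential kernel this follows from \eqref{eq:exp}, because some interval is longer for $T''$ than for $T'$.

Let $R$ be regular, and suppose the claim fails at $T$. Then there are designs $T^m\ne U^m$, both tending to $T$, with $M_i(U^m)\le M_i(T^m)$ for all $i$. Let $z_i^m$ maximize $V_{T^m}$ on $I_i(T^m)$. Along a subsequence, $z_i^m\to z_i$ for every $i$, and $(U^m-T^m)/\|U^m-T^m\|\to v\ne0$.

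By continuity $V_T(z_i)=M_i(T)>0$, so $z_i\in I_i(T)$ is not a design point. In particular, $z_i$ differs from $t_1,\dots,t_p$, and so $z_i^m\in I_i(U^m)$ for large $m$. Thus
\[
V_{U^m}(z_i^m)\le M_i(U^m)\le M_i(T^m)=V_{T^m}(z_i^m).
\]
Subtract the right side, divide by $\|U^m-T^m\|$ and apply the mean value theorem. In the limit, $\sum_jv_j\,\partial V_T(z_i)/\partial t_j\le0$ for all $i$. This contradicts Result~\ref{res:max}.
\end{proof}

\begin{result}\label{res:homeo}
Let $\phi_j=\log(M_{j-1}/M_j)$. The map $\Phi=(\phi_1,\dots,\phi_p)$ is a homeomorphism of $\Delta$ onto $\mathbb R^p$.
\end{result}

\begin{proof}
If $\Phi(T')=\Phi(T'')$, then $M_i(T'')=\kappa M_i(T')$ for all $i$ and some $\kappa>0$. Suppose $T'$ and $T''$ are distinct and lie in a neighbourhood given by Result~\ref{res:local}. That result gives $\kappa>1$ and, with the designs exchanged, $\kappa<1$. So $\Phi$ is locally injective. By invariance of domain it is a local homeomorphism.

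On a set where $\Phi$ is bounded, all ratios $M_i/M_l$ are bounded. By \eqref{eq:lower}, $\min_iM_i$ is then bounded away from zero, so the set lies in a compact subset of $\Delta$. Thus $\Phi$ is proper. A proper local homeomorphism from $\Delta$ to $\mathbb R^p$ is a covering map onto $\mathbb R^p$. Since $\Delta$ is connected and $\mathbb R^p$ is simply connected, it is a homeomorphism.
\end{proof}

In other words, every positive vector $(m_0,\dots,m_p)$ is proportional to the vector of interval maxima of exactly one design, and that design depends continuously on the vector.

\begin{result}\label{res:move}
Let $T\in\Delta$, and let $J$ be a nonempty proper subset of $\{0,\dots,p\}$. Arbitrarily near $T$ there are designs $U$ with $M_i(U)>M_i(T)$ for all $i\in J$, and designs $U$ with $M_i(U)<M_i(T)$ for all $i\in J$.
\end{result}

\begin{proof}
For real $\delta\ne0$, Result~\ref{res:homeo} gives a design $U_\delta\ne T$ and a number $\kappa_\delta>0$ with
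\[
M_i(U_\delta)=\kappa_\delta M_i(T)\quad(i\in J),\qquad
M_i(U_\delta)=\kappa_\delta e^{-\delta}M_i(T)\quad(i\notin J).
\]
Moreover $U_\delta\to T$ as $\delta\to0$. For small $|\delta|$, Result~\ref{res:local} shows that some $M_i$ is larger at $U_\delta$ than at $T$, and some is smaller. This forces $\kappa_\delta>1$ if $\delta>0$, and $\kappa_\delta<1$ if $\delta<0$.
\end{proof}

\begin{result}\label{res:global}
If $T,U\in\Delta$ are distinct, then $M_i(U)<M_i(T)$ for some $i$.
\end{result}

\begin{proof}
Fix $T$ and let $F(U)=\min_iM_i(U)/M_i(T)$. The set $\{F\ge1\}$ is compact and contains $T$, so $F$ attains its maximum on $\Delta$. Let $U^\circ$ be any maximizer, and let $J$ be the set of indices attaining the minimum in $F(U^\circ)$.

If $J$ were a proper subset, Result~\ref{res:move} at $U^\circ$ and continuity would give a design with a larger value of $F$. So all the ratios are equal. Then $\Phi(U^\circ)=\Phi(T)$, and $U^\circ=T$. Hence $F(U)<F(T)=1$ for every $U\ne T$.
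\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi^*$ have the design $T^*=\Phi^{-1}(0)$ on each axis. By Lemma~\ref{lem:cell}, the cell errors of a grid are all equal exactly when $M_0=\dots=M_p$ on every axis. This holds only for $\xi^*$.

Let $\xi\ne\xi'$. On each axis where they differ, use Result~\ref{res:global} to choose $i_k$ with $M_{i_k}(T_k)<M_{i_k}(T'_k)$. Choose $i_k$ arbitrarily on the other axes. Lemma~\ref{lem:cell} gives $\mathcal E_{\mathbf i}(\xi)<\mathcal E_{\mathbf i}(\xi')$. Applying this to the pairs $(\xi,\xi^*)$ and $(\xi^*,\xi)$ gives \eqref{eq:sandwich}. This proves (ii), and the right inequality in \eqref{eq:sandwich} completes (i).

For (iii), let $\xi\ne\xi^*$. On some axis, the set $J$ of indices with the largest $M_i$ is a proper subset. By Result~\ref{res:move} and continuity, an arbitrarily small change lowers $\max_iM_i$ on that axis. By Lemma~\ref{lem:cell}, it also lowers $\SM_{sk}$.
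\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:free}]
On a free axis, let $M^*$ be the common value of the $M_i(T^*)$. By Lemma~\ref{lem:cell}, it suffices to show that $\max V_S>M^*$ for every $n$-point set $S$ containing $0$ or $1$.

Such a set is a boundary point of $\Delta$. The indices of its intervals of positive length form a nonempty proper subset $J$. Choose $U\in\Delta$ with $M_i(U)=\kappa$ for $i\in J$ and $M_i(U)=\kappa/2$ otherwise. Since $U\neq T^*$, Result~\ref{res:global} gives $\kappa>M^*$.

Let $T^m\in\Delta\setminus\{U\}$ tend to $S$. For each $m$, some $i$ has $M_i(T^m)>M_i(U)$. By \eqref{eq:upper}, this $i$ belongs to $J$ when $m$ is large. Hence $\max V_S=\lim_m\max V_{T^m}\ge\kappa>M^*$.
\end{proof}

\section{Appendix}\label{app:D}

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
By Theorem~\ref{thm:main}, the equispaced grid is optimal exactly when the interval maxima are equal on each axis. They are equal for an exponential factor by \eqref{eq:exp}, and for $n\le3$ by symmetry. It remains to prove the strict inequalities for a regular stationary factor. For $n\ge4$ they include $M_0>M_1$.

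Let $h=1/(n-1)$, $S=\{0,h,\dots,1\}$ and $A=S\setminus\{0\}$. Let $1\le i\le n/2-1$, and let $z$ maximize $V_S$ on $[ih,(i+1)h]$. Put $z'=nh-z$. Then $z,z'\notin S$ and $h<z<z'<1$.

The set $A$ is invariant under $x\mapsto nh-x$, and $S$ is invariant under $x\mapsto1-x$. Since $\rho$ is even, $V_A(z')=V_A(z)$ and $V_S(z')=V_S(z-h)$. By \eqref{eq:update} and \eqref{eq:decay},
\[
M_{i-1}\ge V_S(z-h)=V_A(z')\big(1-r_A(0,z')^2\big)>V_A(z)\big(1-r_A(0,z)^2\big)=M_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uk}]
Write $P=P_\xi$ and $K_{\mathbf x}=K(\cdot,\mathbf x)$, so that $\sigma^2_{sk}(\mathbf x)=\sigma^2\|K_{\mathbf x}-PK_{\mathbf x}\|^2$. Suppose $\eta(\xi)>0$, and let $(f_l)$ be a basis of $\mathcal F$. The standard formula for the universal kriging variance is $\sigma^2_{uk}=\sigma^2_{sk}+\sigma^2b^TG^{-1}b$, where $b_l=(f_l-Pf_l)(\mathbf x)$ and $G_{ll'}=\langle Pf_l,Pf_{l'}\rangle$. Equivalently,
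\[
\sigma^2_{uk}(\mathbf x)=\sigma^2_{sk}(\mathbf x)+\sigma^2\max_{f\in\mathcal F,\ \|f\|=1}\frac{(f-Pf)(\mathbf x)^2}{\|Pf\|^2}.
\]
Now $(f-Pf)(\mathbf x)=\langle f-Pf,K_{\mathbf x}-PK_{\mathbf x}\rangle$ and $\|f-Pf\|^2=1-\|Pf\|^2$. The Cauchy--Schwarz inequality gives $\sigma^2_{sk}\le\sigma^2_{uk}\le\sigma^2_{sk}/\eta(\xi)$. Therefore
\[
\SM_{uk}(\xi)\ge\SM_{sk}(\xi)\ge\SM_{sk}(\xi^*)\ge\eta(\xi^*)\SM_{uk}(\xi^*).
\]

Compare $\xi^*$ with the grid whose intervals have equal length on each axis. By \eqref{eq:upper}, $\SM_{sk}(\xi^*)\to0$ as $\min_kn_k\to\infty$. Thus $P_{\xi^*}K_{\mathbf x}\to K_{\mathbf x}$ for all $\mathbf x$. These functions span a dense subspace, so $P_{\xi^*}f\to f$ for all $f\in\mathcal H$. As $\mathcal F$ is finite-dimensional, $\eta(\xi^*)\to1$.
\end{proof}

\section{Appendix}\label{app:E}

The convergence proof is the usual monotone iteration between a subsolution and a supersolution. It rests on the following property.

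\begin{result}\label{res:mono}
Let $R$ be admissible, and let $T'\in\Delta$ be obtained from $T\in\Delta$ by increasing the $j$th coordinate from $t$ to $t'$. Then:
\begin{itemize}
\item[(a)] $M_i(T')\ge M_i(T)$ for $i<j$, $M_i(T')\le M_i(T)$ for $i\ge j$, and $\phi_j(T')>\phi_j(T)$;
\item[(b)] $\phi_l(T')\le\phi_l(T)$ for $l\ne j$.
\end{itemize}
\end{result}

\begin{proof}
For the exponential kernel, use \eqref{eq:exp}. Let $R$ be regular, and let $A$ be the set of design points common to $T$ and $T'$. By \eqref{eq:update},
\[
Q(z):=\frac{V_{T'}(z)}{V_T(z)}=\frac{1-r_A(z,t')^2}{1-r_A(z,t)^2},\qquad z\notin A\cup[t,t'].
\]
By \eqref{eq:decay}, $Q>1$ to the left of $t$ and $Q<1$ to the right of $t'$. Also $I_i(T)\subset I_i(T')$ for $i<j$, and $I_i(T')\subset I_i(T)$ for $i\ge j$. Maxima are never attained at design points, so (a) follows, with strict inequalities.

For (b), let $z$ maximize $V_{T'}$ on $I_{l-1}(T')$, and let $z'$ maximize $V_T$ on $I_l(T)$. Then either $z<z'<t<t'$ or $t<t'<z<z'$. Apply A.3 to the matrix of $|r_A|$ at these four points. In both cases it gives $Q(z)\le Q(z')$. Since $l\ne j$, we have $I_{l-1}(T')\subset I_{l-1}(T)$ and $I_l(T)\subset I_l(T')$. Hence
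\[
\frac{M_{l-1}(T')}{M_{l-1}(T)}\le Q(z)\le Q(z')\le\frac{M_l(T')}{M_l(T)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Result~\ref{res:mono}(a) and \eqref{eq:upper}, $\phi_j$ increases strictly and continuously from $-\infty$ to $\infty$ as $t_j$ crosses $(t_{j-1},t_{j+1})$. This is the first assertion.

\emph{Each step preserves the coordinatewise order.} Let $T\le T'$, and let $s$ and $s'$ be the new positions of the $j$th point. Write $T[s]$ for $T$ with $j$th coordinate $s$. Suppose $s'<s$. Then $t'_{j-1}<s'<s<t_{j+1}\le t'_{j+1}$, so $T'[s]\in\Delta$. We can pass from $T[s]$ to $T'[s]$ inside $\Delta$ by raising the other coordinates one at a time, from last to first. Result~\ref{res:mono} then gives the contradiction
\[
0=\phi_j(T'[s'])<\phi_j(T'[s])\le\phi_j(T[s])=0 .
\]

\emph{The starting design can be enclosed.} Given $T^0$, we construct $T^-\le T^0$ with $\Phi(T^-)\le0$. For $j=p,p-1,\dots,1$, multiply $t_1,\dots,t_j$ by a common factor in $(0,1)$, so small that $\psi(t_j)\le M_j$. This is possible because lowering these coordinates does not decrease $M_j$. Later stages leave $t_j$ fixed and again do not decrease $M_j$. At the end, \eqref{eq:upper} gives $M_{j-1}\le\psi(t_j)\le M_j$ for all $j$. The same construction from the other end of the interval gives $T^+\ge T^0$ with $\Phi(T^+)\ge0$.

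\emph{The enclosing sequences converge.} Run the algorithm from $T^-$. If $\Phi\le0$, then step $j$ does not lower $t_j$, makes $\phi_j$ zero, and increases no other $\phi_l$. So the iterates are nondecreasing and keep $\Phi\le0$. Along them $M_0$ does not decrease, and therefore $\min_iM_i=M_0\ge M_0(T^-)$. They stay in a compact subset of $\Delta$ and converge there. Each $\phi_j$ vanishes at infinitely many iterates, so the limit is $\Phi^{-1}(0)=T^*$.

In the same way, the iterates from $T^+$ decrease to $T^*$. The iterates from $T^0$ lie between the two sequences.
\end{proof}

\section{Appendix}\label{app:F}

Shift the interval to $[-1/2,1/2]$ and let $R(x,y)=e^{-\theta(x-y)^2}$. For an $n$-point set $S$, put $\pi_S(z)=\prod_{s\in S}(z-s)$ and $A_n(\theta)=(2\theta e/n)^n$. Let $V^{ok}_S=V_S+(1-\Lambda)^2/\Omega$ be the ordinary kriging variance on this axis.

\begin{result}\label{res:gauss}
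There is a constant $c=c(\theta)$ such that, for all $n\ge1$, $S$ and $z$,
\[
e^{-c\sqrt n}A_n(\theta)\pi_S(z)^2\le V_S(z)\le V^{ok}_S(z)\le e^{c\sqrt n}A_n(\theta)\pi_S(z)^2 .
\]
\end{result}

\begin{proof}
We may take $Y(x)=e^{-\theta x^2}W(x)$, where $W(\zeta)=\sum_{l\ge0}N_l(2\theta)^{l/2}\zeta^l/\sqrt{l!}$ and the $N_l$ are orthonormal random variables. The function $W$ is entire with values in $L^2$, and $\|W(\zeta)\|=e^{\theta|\zeta|^2}$.

For the upper bound, let $L_s$ be the Lagrange polynomials of $S$. Let $G$ be entire with $\|G(\zeta)\|\le e^{\theta|\zeta|^2}$, and put $r=\sqrt{n/(2\theta)}$. Hermite's formula is
\[
G(z)-\sum_sL_s(z)G(s)=\frac{\pi_S(z)}{2\pi i}\oint_{|\zeta|=r+1/2}\frac{G(\zeta)\,d\zeta}{\pi_S(\zeta)(\zeta-z)} .
\]
The right side has norm at most
\[
B=|\pi_S(z)|\,(r+\tfrac12)\,r^{-n-1}e^{\theta(r+1/2)^2}=|\pi_S(z)|\,A_n(\theta)^{1/2}e^{O(\sqrt n)} .
\]
Put $w_s=e^{\theta(s^2-z^2)}L_s(z)$. The choices $G=W$ and $G(\zeta)=e^{\theta\zeta^2}$ give
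\[
\Big\|Y(z)-\sum_sw_sY(s)\Big\|\le B,\qquad\Big|1-\sum_sw_s\Big|\le B .
\]
Add $1-\sum_sw_s$ to one of the weights. The new weights sum to one, and the error has norm at most $2B$. Hence $V^{ok}_S(z)\le4B^2$.

For the lower bound, write $\pi_S(z)=\sum_{l=0}^nc_lz^{n-l}$, where $|c_l|\le\binom nl2^{-l}$. Let
\[
X=\sum_{l=0}^nc_l\sqrt{(n-l)!}\,(2\theta)^{-(n-l)/2}N_{n-l}.
\]
Then $E[XY(x)]=e^{-\theta x^2}\pi_S(x)$, so $X$ is orthogonal to the observations. The Cauchy--Schwarz inequality gives $V_S(z)\ge e^{-\theta/2}\pi_S(z)^2/E[X^2]$. Finally,
\[
E[X^2]\le\frac{n!}{(2\theta)^n}\sum_{l=0}^n\binom nl\frac{(\theta/2)^l}{l!}
\le\frac{n!}{(2\theta)^n}\sum_{l\ge0}\frac{(n\theta/2)^l}{(l!)^2}
\le\frac{n!}{(2\theta)^n}\,e^{\sqrt{2\theta n}} .
\]
By Stirling's formula, the last expression is $A_n(\theta)^{-1}e^{O(\sqrt n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The Cauchy--Schwarz inequality gives $\Omega_k\ge1$ and $\Lambda_k^2\le\Omega_k$. Since
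\[
1-\prod_k\Lambda_k=\sum_k(1-\Lambda_k)\prod_{l<k}\Lambda_l,
\]
it follows that $(1-\prod_k\Lambda_k)^2/\prod_k\Omega_k\le d\sum_k(1-\Lambda_k)^2/\Omega_k$. So \eqref{eq:sk} and \eqref{eq:ok} yield
\[
\sigma^2\max_kV_{S_k}(x_k)\le\sigma^2_{sk}(\mathbf x)\le\sigma^2_{ok}(\mathbf x)\le d\sigma^2\sum_kV^{ok}_{S_k}(x_k).
\]
By Result~\ref{res:gauss}, for both kriging models and uniformly over grids,
\begin{equation}\label{eq:poly}
\SM(\xi)=\sigma^2e^{O(\sqrt n)}\max_kA_n(\theta_k)\|\pi_{S_k}\|_\infty^2 .
\end{equation}

By Chebyshev's theorem, $\|\pi_S\|_\infty\ge2\cdot4^{-n}$ for every $S$. Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. The monic polynomial $2\cdot4^{-n}(\mathsf T_n-\mathsf T_{n-2})(2z)$ has $n$ distinct zeros in the interval, including both end points, and its norm is at most $4\cdot4^{-n}$. Therefore
\[
\SM_{sk}(\xi^*)=\sigma^2\,4^{-2n}e^{O(\sqrt n)}\max_kA_n(\theta_k).
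\]
By \eqref{eq:poly}, the same estimate holds for $\SM_{ok}(\xi^*)$.

For the equispaced set with step $h=1/(n-1)$,
\[
\tfrac14(n-2)!\,h^n\le\|\pi_S\|_\infty\le(n-1)!\,h^n,
\]
where the lower bound comes from the midpoint of the first interval. Hence $\|\pi_S\|_\infty=e^{-n+O(\log n)}$. Substituting in \eqref{eq:poly} and dividing gives the result.
\end{proof}

\end{document}
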